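# A lazy cutting-plane algorithm with nearly linear complexity for constrained nonlinear monotone equations of small treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free methods for monotone equations are usually tested on banded systems, but their analysis ignores the band. We consider $n$ continuous monotone equations with a known sparsity pattern and a known closed convex constraint set. We assume that a bound on a solution, a bound on the operator and a modulus of continuity are available, and we count evaluations of single equations. (i) If the pattern has an elimination forest of height $h$, a deterministic algorithm finds a feasible point with residual at most $\epsilon$ after $O(nh^8L^5)$ evaluations, where $L$ is logarithmic in $n$, $1/\epsilon$ and the given bounds. For bounded bandwidth or treewidth and Hölder continuous operators, this is polylogarithmically many evaluations per equation. (ii) No potential, derivative, strong monotonicity or splitting into monotone pieces is required. (iii) For Lipschitz systems of fixed bandwidth with box constraints, inverse polynomial relative accuracy is reached in $n^{1+o(1)}$ operations, including all arithmetic.

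**Keywords:** nonlinear monotone equations; derivative-free method; cutting-plane method; nested dissection; evaluation complexity

**Mathematics Subject Classification:** 65H10, 90C56, 90C60

## 1. Introduction

We study the constrained nonlinear monotone equations

$$G(x)=0,\qquad x\in\mathcal D, \tag{1.1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is continuous and monotone and $\mathcal D$ is closed and convex.

Conjugate gradient projection methods for (1.1) descend from the hyperplane projection scheme of Solodov and Svaiter [2]. Recent versions, such as those of Xia and Li [1] and Hamiss et al. [3], converge without Lipschitz continuity. They are compared by their numbers of function evaluations on very large and very sparse systems. In each of the eight test systems of [1], equation $m$ involves at most $x_{m-1},x_m,x_{m+1}$.

For nonsingular linear systems with this pattern, elimination takes $O(n)$ operations, whatever the condition number. We ask whether monotonicity alone permits a comparable bound for nonlinear systems.

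Methods that ignore the pattern give no such bound. In the Lipschitz case, optimal first-order and higher-order methods need a power of $1/\epsilon$ evaluations of the whole operator [4, 5]. Cutting-plane methods depend logarithmically on the accuracy [6], but they use at least of order $n$ evaluations of the operator, hence $n^2$ evaluations of single equations.

Methods that use the pattern need further information. Sparse Jacobians are cheap to estimate [7] and to factor [8], but this only accelerates each Newton step. Dong, Lee and Ye [9] solve explicitly given linear programs of small treewidth in nearly linear time. The closest result known to us is that of Dong et al. [10], who minimize a sum of low-dimensional convex functions with a nearly linear number of subgradient calls. They allow any pattern, but the problem must be a minimization, every summand must be convex, and every summand must have its own oracle. Whether a convex function has a splitting of this kind is a delicate question even locally [11]. Problem (1.1) supplies neither a potential nor a splitting.

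Our contributions are as follows.

♦ We propose an algorithm that evaluates $G$ around an outdated copy of its iterate and refreshes that copy one subtree at a time.

♦ Suppose that a solution lies in a known cube, and that a bound and a modulus of continuity for $G$ are known on the doubled cube. For patterns of bounded treewidth and any known $\mathcal D$, the algorithm evaluates each equation a number of times that is, on average, polynomial in the logarithms of the data (Theorem 1). This is optimal up to the polylogarithmic factor.

♦ For Lipschitz $G$ of fixed bandwidth and a box $\mathcal D$, a recursive version reaches inverse polynomial relative accuracy in $n^{1+o(1)}$ operations (Theorem 2).

The log-determinant objective below is inspired by the method of inscribed ellipsoids [12]. Lazy updating is borrowed from interior-point methods [9, 13]. The new ingredient is a family of cuts for which every movement of the iterate is paid for by a decrease of the objective.

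## 2. Motivation and algorithm

Let $V_m$ consist of $m$ and the indices of all variables on which $G_m$ depends. An *elimination forest* is a rooted forest on $\{1,\dots,n\}$ in which every $V_m$ lies on a path starting at a root. We use the following notation.

- $P_j$ is the path from the root to $j$, and $T_j$ is the subtree rooted at $j$. Both contain $j$.
- A *level* is the set of all nodes of a given depth, and $h$ is the number of levels.
- Two nodes are *comparable* if one lies on the path of the other.
- $\bar m$ is the deepest node of $V_m$, so that $V_m\subseteq P_{\bar m}$.

The norm $\|\cdot\|$ is Euclidean. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_F$ is the Frobenius norm.

Nested dissection with an iterative solver at each separator multiplies the cost by a factor at every level, and this product is too large. We therefore work on all levels at once. A *state* is a matrix with indices $0,\dots,n$ of the form

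$$Z=\begin{pmatrix}1&0\\x&S\end{pmatrix},\qquad S_{jj}>0,\qquad S_{ji}=0\ \text{ unless } i\in P_j .$$

We call $x$ its center. The $i$th column $\psi_i$ of $S$ is a direction supported on $T_i$. States form a group under multiplication. Passing to the principal submatrix $Z^{(j)}$ on $\{0\}\cup P_j$ respects products and inverses. We shall maximize the concave function

$$\Phi(Z)=\sum_{j=1}^n\log\det Z^{(j)}=\sum_{i=1}^n|T_i|\log S_{ii}.$$

The inputs are a tolerance $\epsilon$ and numbers $M\ge\epsilon$ and $r\in(0,\frac12]$, specified in Section 3. Set

$$\delta=\frac1{4\sqrt h},\quad \theta=\frac{\delta}{48h},\quad \eta=\frac{r\epsilon}{3200n^2},\quad K=10nM,\quad L=\Big\lceil\log_2\frac{10n^3M}{\eta}\Big\rceil,\quad \sigma=2^{-L}.$$

The operator is evaluated around a second state $\tilde Z$, the *frame*, with center $\tilde x$ and directions $\tilde\psi_i$. For $s\in\{-1,0,1\}$, define

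$$g=G(\tilde x),\qquad \Delta^{i,s}=G(\tilde x+s\delta\tilde\psi_i)-g,\qquad a^{i,s}(x)=\langle\Delta^{i,s},x-\tilde x\rangle-s\delta\langle g+\Delta^{i,s},\tilde\psi_i\rangle .$$

The entry $\Delta^{i,s}_m$ vanishes unless $i\in P_{\bar m}$. Hence $\Delta^{i,s}$ is supported on nodes comparable with $i$, and $\langle\Delta^{i,s},\tilde\psi_j\rangle=0$ if $i$ and $j$ are incomparable.

Let $\mathcal X$ be the set of points $X=\tilde x+\delta\sum_{i\in\mathcal L}s_i\tilde\psi_i$, where $\mathcal L$ is a level and $s_i\in\{-1,0,1\}$. A path meets each level at most once, so

$$G(X)=g+\sum_{i\in\mathcal L}\Delta^{i,s_i},\qquad \langle G(X),x-X\rangle=\langle g,x-\tilde x\rangle+\sum_{i\in\mathcal L}a^{i,s_i}(x). \tag{2.1}$$

Thus a few evaluations per equation determine exponentially many separating hyperplanes. We turn them into constraints on a state $Z$. Put

$$w^{i,s}(Z)=\Big(a^{i,s}(x),\ \big(\langle\Delta^{i,s},\psi_j\rangle\big)_{j\in P_i}\Big),\qquad N(w)=K\Big(\frac{\|w\|}{K}\Big)^{1+1/L}.$$

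The *cuts of the frame* are the convex constraints

$$\langle g,x-\tilde x\rangle+\sum_{i\in\mathcal L}\max_{s=\pm1}\tfrac12\Big[a^{i,s}(x)+N\big(w^{i,s}(Z)\big)\Big]\le2\eta\quad\text{for every level }\mathcal L, \tag{2.2}$$

$$\langle G(y),x-y\rangle\le2\eta\quad\text{for } y=\tilde x\pm re_i,\ \ i=1,\dots,n, \tag{2.3}$$

where $e_i$ is the $i$th coordinate vector.

**Algorithm 1** (lazy cutting-plane algorithm)

**Step 0.** Let $\mathcal C_0$ be the set of states with $x\in\mathcal D$ whose rows have Euclidean norm at most $\sqrt2$. Set $A=I$ and $k=0$.

**Step 1.** Find $Z_k\in\mathcal C_k$ with $\Phi(Z_k)\ge\Phi_k^*-(k+1)^{-2}$, where $\Phi_k^*=\sup_{\mathcal C_k}\Phi$.

**Step 2.** Call a node $i$ *stale* if $k=0$, or if row $i$ of $AZ_k-I$ has $\ell_1$-norm greater than $\theta$. If no node is stale, return the center of $Z_k$. Otherwise, for every stale $i$, replace row $i$ of $A$ by row $i$ of $Z_k^{-1}$.

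**Step 3.** Set $\tilde Z=A^{-1}$. For every $m$ such that $P_{\bar m}$ contains a stale node, evaluate $G_m$ at $\tilde x$, $\tilde x\pm\delta\tilde\psi_i$ and $\tilde x\pm re_i$ for all $i\in P_{\bar m}$. Store these values.

**Step 4.** Obtain $\mathcal C_{k+1}$ by adding (2.2) and (2.3) to $\mathcal C_k$. Increase $k$ by one and go to Step 1.

**Remark 1.** Row $j$ of $\tilde Z$ depends only on the rows of $A$ in $\{0\}\cup P_j$. The stored values of the equations skipped in Step 3 therefore remain correct, and Step 4 needs no further evaluation.

**Remark 2.** The function $N$ is close to a norm. Since $K2^{-L}\le\eta$,

$$N(w)\le\|w\|\ \text{ if }\|w\|\le K,\qquad N(w)\ge\tfrac12\|w\|-\eta\ \text{ for all }w. \tag{2.4}$$

Its slight strict convexity is what limits the movement of $Z_k$.

## 3. Theoretical analysis of the proposed algorithm

Let $Q=[-2,2]^n$. The constant $1$ in the first assumption is a normalization, obtained by translating and scaling the variables.

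**Assumption A1:** Problem (1.1) has a solution $x_*$ with $\|x_*\|_\infty\le1$, and $G$ is monotone on $Q$.

**Assumption A2:** For every $m$, we have $|G_m|\le M$ on $Q$, and $|G_m(y+re_m)-G_m(y-re_m)|\le\epsilon/4$ whenever both points lie in $Q$.

Every continuous $G$ satisfies A2 for some $M$ and $r$. Apart from $x_*\in\mathcal D\cap[-1,1]^n$, the proofs use A1 only through

$$\langle G(y)-G(y'),y-y'\rangle\ge-\eta,\qquad\langle G(y),x_*-y\rangle\le\eta\qquad(y,y'\in Q). \tag{3.1}$$

This allows inexact evaluations in Section 4. The first lemma shows that the algorithm is well defined.

**Lemma 1.** *Suppose that A1 and A2 hold. All entries of every frame are at most $3/2$ in absolute value, so $\mathcal X$ and all evaluation points lie in $Q$. Every $\mathcal C_k$ contains all states with $x\in\mathcal D$, $\|x-x_*\|_\infty\le\sigma$ and $|S_{ji}|\le\sigma$ for all $i,j$. Moreover, $\Phi_0^*-\Phi_k^*\le nhL$.*

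*Proof.* After Step 2, the matrix $F=AZ_k-I$ satisfies $\|F\|_\infty\le\theta$, and $\tilde Z=Z_k(I+F)^{-1}$. On each path, the spectral norm of $F^{(j)}$ is at most $\sqrt h\,\theta\le1/192$. Each row of $\tilde Z$ therefore has norm less than $3/2$. This proves the first claim.

Let $Z$ be as in the second claim. Since $\sigma\le\eta/(10n^3M)$, it lies in $\mathcal C_0$. By (3.1), every $y\in Q$ satisfies

$$\langle G(y),x-y\rangle\le\eta+nM\sigma ,$$

which gives (2.3). Next, $|a^{i,s}(x)|\le7nM$, and the remaining part of $w^{i,s}(Z)$ has norm at most $2\sqrt h\,nM\sigma$. Thus $\|w^{i,s}(Z)\|\le K$, and (2.4) gives

$$\tfrac12\big[a^{i,s}(x)+N(w^{i,s}(Z))\big]\le\max\{a^{i,s}(x),0\}+\sqrt h\,nM\sigma .$$

By (2.1), the left side of (2.2) is at most

$$\max_{X\in\mathcal X}\langle G(X),x-X\rangle+n^3M\sigma\le\eta+2n^3M\sigma\le2\eta .$$

Finally, $\sum_i|T_i|\le nh$. Taking $x=x_*$ and $S=\sigma I$ gives $\Phi_k^*\ge-nhL\log2$, while $\Phi^*_0\le nh\log\sqrt2$. □

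We next show that stopping forces a small residual. For the current frame and $s=\pm1$, write

$$\gamma_i=\langle g,\tilde\psi_i\rangle,\qquad d^{i,s}_j=\langle\Delta^{i,s},\tilde\psi_j\rangle,\qquad\lambda^{i,s}=\sum_{j\in P_i}|d_j^{i,s}|,$$

$$\Lambda=\sum_{i,s}\lambda^{i,s},\qquad\Theta=\sum_{i,s}\|d^{i,s}\|_1 .$$

The cuts control $\Lambda$ directly. Monotonicity then controls the entries of $d^{i,s}$ at the descendants of $i$.

**Lemma 2.** *Under A1 and A2, $\Theta\le4h\Lambda+2nh\eta/\delta$.*

*Proof.* Fix $i$ and $s$, and let $J$ be the part of $T_i$ in one level below $i$. For $j\in J$, choose $s_j=\pm1$ with $s_jd_j^{i,s}=|d_j^{i,s}|$. Apply (3.1) to the points $\tilde x+s\delta\tilde\psi_i$ and $\tilde x+\delta\sum_{j\in J}s_j\tilde\psi_j$. Expanding by (2.1) and dividing by $\delta$ yields

$$\sum_{j\in J}|d_j^{i,s}|\le|d_i^{i,s}|+\sum_{j\in J}\Big(|d_i^{j,s_j}|+|d_j^{j,s_j}|\Big)+\frac\eta\delta .$$

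Sum over the at most $2nh$ choices of $(i,s,J)$. The left sides add up to $\Theta-\Lambda$. Each entry on the right is a term of $\Lambda$ and occurs at most $3h$ times. □

**Lemma 3.** *Suppose that A1 and A2 hold and that the algorithm stops. With $\alpha=200n^2\eta$, the last frame satisfies*

$$\delta\sum_j|\langle G(X),\tilde\psi_j\rangle|\le\alpha\qquad\text{for all }X\in\mathcal X. \tag{3.2}$$

*Proof.* The final state $Z$ satisfies the cuts of the last frame. It also satisfies $Z=\tilde Z(I+F)$ with $\|F\|_\infty\le\theta$, that is,

$$x=\tilde x+\sum_mF_{m0}\tilde\psi_m,\qquad\psi_j=\tilde\psi_j+\sum_mF_{mj}\tilde\psi_m .$$

It follows that $\langle g,x-\tilde x\rangle\ge-\theta\|\gamma\|_1$ and

$$a^{i,s}(x)\ge-s\delta\gamma_i-\delta\lambda^{i,s}-\theta\|d^{i,s}\|_1,\qquad \sum_{j\in P_i}|\langle\Delta^{i,s},\psi_j\rangle|\ge\lambda^{i,s}-\theta\|d^{i,s}\|_1 .$$

Since $|P_i|\le h$, the second inequality gives $\frac14\|w^{i,s}(Z)\|\ge\delta(\lambda^{i,s}-\theta\|d^{i,s}\|_1)$. By (2.4),

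$$\tfrac12\big[a^{i,s}(x)+N(w^{i,s}(Z))\big]\ge\frac\delta2\big(\lambda^{i,s}-s\gamma_i\big)-\theta\|d^{i,s}\|_1-\eta .$$

The maximum of $\lambda^{i,s}-s\gamma_i$ over $s=\pm1$ is at least $|\gamma_i|$ and at least $\frac12(\lambda^{i,1}+\lambda^{i,-1})$. Hence it is at least $\frac13(|\gamma_i|+\lambda^{i,1}+\lambda^{i,-1})$.

Put $B=\|\gamma\|_1+\Lambda$ and add (2.2) over the $h$ levels. Using Lemma 2 and $4h\theta=\delta/12$, we obtain

$$2h\eta\ge\frac\delta6B-h\theta\|\gamma\|_1-\theta\Theta-n\eta\ge\frac\delta{12}B-2n\eta .$$

Thus $\delta B\le48n\eta$. By (2.1) and Lemma 2, the left side of (3.2) is at most

$$\delta(\|\gamma\|_1+\Theta)\le4h\delta B+2nh\eta\le\alpha .\qquad□$$

The directions $\tilde\psi_j$ may be very short, so (3.2) alone does not bound the residual. This is the purpose of the cuts (2.3).

**Lemma 4.** *Under A1 and A2, a point $x$ returned by the algorithm satisfies $x\in\mathcal D$ and $\|G(x)\|_\infty\le\epsilon$.*

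*Proof.* Feasibility follows from Step 0. Let $v=x-\tilde x=\sum_mF_{m0}\tilde\psi_m$. Averaging over the levels shows that $\operatorname{conv}\mathcal X$ contains $\tilde x+\sum_mc_m\tilde\psi_m$ whenever $\|c\|_\infty\le\delta/h$. In particular, it contains $\tilde x+2v$ and $\tilde x-v$.

Write either of these points as a convex combination $u=\sum_lp_lX_l$ with $X_l\in\mathcal X$, and put $\bar G=\sum_lp_lG(X_l)$. For $y\in Q$, apply (3.1) to $y$ and $X_l$, average over $l$, and use (3.2). This gives

$$\langle G(y),u-y\rangle\le\alpha+\eta+\langle\bar G,\tilde x-y\rangle. \tag{3.3}$$

Take $u=\tilde x+2v$ and $y=x$. Since $|\langle\bar G,v\rangle|\le\alpha$, we get $\langle G(x),v\rangle\le3\alpha$.

Now fix $i$ and put $y_\pm=\tilde x\pm re_i$. Add (3.3) for $y_+$ and $y_-$, with $u=\tilde x-v$. The terms containing $\bar G$ cancel, and A2 gives

$$\langle G(y_+)+G(y_-),v\rangle\ge-r\epsilon/4-4\alpha .$$

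By A2 again, the numbers $f_\pm=\langle G(y_\pm),x-y_\pm\rangle$ satisfy $f_++f_-\ge-r\epsilon/2-4\alpha$. Each is at most $2\eta$ by (2.3), so each is at least $-r\epsilon/2-4\alpha-2\eta$. Finally, (3.1) yields

$$\pm rG_i(x)=\langle G(x),y_\pm-x\rangle+\langle G(x),v\rangle\le-f_\pm+\eta+3\alpha\le\frac{r\epsilon}2+8\alpha=r\epsilon .\qquad□$$

It remains to count the evaluations. We use the two-point inequality of Bonami [14]: for $1\le p\le2$ and real $u,v$,

$$\big(|u|^2+(p-1)|v|^2\big)^{p/2}\le\tfrac12\big(|u+v|^p+|u-v|^p\big). \tag{3.5}$$

It also holds for vectors with the Euclidean norm. Indeed, for fixed $\|u\|$ and $\|v\|$, the right side is an even concave function of $\langle u,v\rangle$, so it is smallest when the vectors are parallel.

The next lemma is the main step. It converts the difference of two feasible states into a gain of $\Phi$ on all paths simultaneously.

**Lemma 5.** *Let $Z,Z'\in\mathcal C_k$. Put $\bar Z=\frac12(Z+Z')$, $Y=\frac12(Z-Z')$ and $E_j=(\bar Z^{(j)})^{-1}Y^{(j)}$. Then*

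$$\sum_{j=1}^n\log\Big(1+\frac{\|E_j\|_F^2}{L}\Big)\le2\Phi_k^*-\Phi(Z)-\Phi(Z').$$

*Proof.* Let $\bar x$ and $\bar S$ be the parts of $\bar Z$. For $j\ge1$, form the row vector

$$W_j=\big(\text{row } j\text{ of }\bar S,\ \ L^{-1/2}\cdot\text{row } j\text{ of }Y\big).$$

Its nonzero entries have column indices in $\{0\}\cup P_j$. The vectors $W_i$ with $i\in P_j$ are linearly independent.

Apply the Gram–Schmidt process from the roots downward. Thus $q_j$ is the normalized component of $W_j$ orthogonal to all $W_i$ with $i\in P_j\setminus\{j\}$. Along each path, the vectors $q_i$ are orthonormal. Define a state $\hat Z$ with center $\bar x$ by

$$\hat S_{ji}=\langle W_j,q_i\rangle\qquad(i\in P_j).$$

This formula also holds when $j$ is a strict ancestor of $i$, since both sides then vanish. Hence it holds for all comparable pairs.

We claim that $\hat Z\in\mathcal C_k$. The constraints involving only the center hold by convexity. Row $j$ of $\hat Z$ has squared norm $\bar x_j^2+\|W_j\|^2$. By the parallelogram law, this is at most the mean of the corresponding squared norms for $Z$ and $Z'$.

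Consider a term of (2.2) from any earlier frame, and write $\Delta=\Delta^{i,s}$ and $w=w^{i,s}$. Let $j\in P_i$. Every node in the support of $\Delta$ is comparable with $j$, so

$$\langle\Delta,\hat\psi_j\rangle=\Big\langle\sum_m\Delta_mW_m,\ q_j\Big\rangle .$$

These $q_j$ are orthonormal and involve only column indices in $\{0\}\cup P_i$. At those indices, the entries of $\sum_m\Delta_mW_m$ are the numbers $\langle\Delta,\bar\psi_j\rangle$ and the entries of $L^{-1/2}\frac12(w(Z)-w(Z'))$. Here we use $a^{i,s}(x)-a^{i,s}(x')=\langle\Delta,x-x'\rangle$. Bessel's inequality gives

$$\|w(\hat Z)\|^2\le\Big\|\frac{w(Z)+w(Z')}2\Big\|^2+\frac1L\Big\|\frac{w(Z)-w(Z')}2\Big\|^2 .$$

By (3.5) with $p=1+1/L$, we have $N(w(\hat Z))\le\frac12[N(w(Z))+N(w(Z'))]$. The left side of (2.2) at $\hat Z$ is therefore at most the mean of its values at $Z$ and $Z'$. This proves the claim.

Finally, $(\det\hat Z^{(j)})^2$ is the Gram determinant of the vectors $W_i$ with $i\in P_j$. Row $0$ of $Y$ vanishes, so

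$$(\det\hat Z^{(j)})^2=(\det\bar Z^{(j)})^2\det\Big(I+\frac{E_jE_j^T}L\Big)\ge(\det\bar Z^{(j)})^2\Big(1+\frac{\|E_j\|_F^2}L\Big).$$

Take logarithms and sum over $j$. The result follows from $\Phi(\hat Z)\le\Phi_k^*$ and $2\Phi(\bar Z)\ge\Phi(Z)+\Phi(Z')$. □

**Lemma 6.** *Suppose that A1 and A2 hold and that iteration $\bar k\ge1$ is reached. Put $q=\lceil\log_2\bar k\rceil+1$. Then*

$$\sum_{k=1}^{\bar k}\ \sum_{i\text{ stale at iteration }k}|T_i|=O\big(nh^6L^2q^3\big).$$

*Proof.* For $k<l$, define

$$\rho_j(k,l)=\big\|(Z_k^{(j)})^{-1}Z_l^{(j)}-I\big\|_\infty .$$

Since $Z_l\in\mathcal C_l\subseteq\mathcal C_k$, Lemma 5 applies to $Z_k$ and $Z_l$. In its notation, $\rho_j(k,l)=\|2(I+E_j)^{-1}E_j\|_\infty$.

Let $0<u\le1$. If $\rho_j(k,l)>u$, then $\|E_j\|_\infty>u/4$, and hence $\|E_j\|_F^2>u^2/(32h)$. Therefore

$$\#\{j:\rho_j(k,l)>u\}\le\frac{64hL}{u^2}\Big(\Phi_k^*-\Phi_l^*+\frac1{(k+1)^2}+\frac1{(l+1)^2}\Big). \tag{3.6}$$

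Take $u=\theta/(4q)$. Call a pair $(j,[k,l])$ *marked* if $[k,l]\subseteq[0,\bar k]$ is a dyadic interval with integer endpoints and $\rho_j(k,l)>u$. There are at most $q$ dyadic lengths. For each length, the brackets in (3.6) sum to at most $nhL+4$ by Lemma 1. Since $\theta^{-2}=O(h^3)$, the number of marked pairs is $O(nh^5L^2q^3)$.

Suppose that $i$ is stale at iteration $l$ and was last stale at iteration $k$. When it is tested, row $i$ of $A$ is row $i$ of $Z_k^{-1}$. Hence $\rho_j(k,l)>\theta$ for every $j\in T_i$.

The interval $[k,l]$ is a union of at most $2q$ nonoverlapping dyadic intervals. The quantity $1+\rho_j$ is submultiplicative over consecutive intervals, and $(1+u)^{2q}\le1+\theta$. So one of these dyadic intervals forms a marked pair with $j$. Charge the triple $(i,l,j)$ to that pair.

For fixed $i$, the intervals between successive stale times do not overlap. Each marked pair is thus charged at most once for each $i\in P_j$, and so at most $h$ times. □

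**Theorem 1.** *Suppose that A1 and A2 hold, that $\mathcal D$ is known, and that an elimination forest with $h$ levels is given. Algorithm 1 returns $x\in\mathcal D$ with $\|G(x)\|_\infty\le\epsilon$ after*

$$O\Big(n\,h^8\log^5\frac{nM}{r\epsilon}\Big)$$

*evaluations of single components $G_m$, all at points of $Q$. The implied constant is absolute.*

*Proof.* Every iteration that does not stop has a stale node. If none of the iterations $1,\dots,\bar k$ stops, Lemma 6 gives $\bar k=O(nh^6L^2q^3)$. This forces $q=O(\log(nL))=O(L)$. Hence the algorithm stops, and the sum in Lemma 6 over the whole run is $O(nh^6L^5)$.

For each $j$, at most $h$ equations have $\bar m=j$, because such an $m$ lies in $P_j$. Step 3 evaluates each selected equation at most $4h+1$ times. A stale node $i$ therefore costs $O(h^2|T_i|)$ evaluations, and iteration $0$ costs $O(nh)$. Since $L=O(\log(nM/(r\epsilon)))$, the bound follows. Lemma 4 gives the accuracy. □

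## 4. Application to banded systems

### 4.1. Number of evaluations

Suppose that $G$ has *bandwidth* $b\ge1$, meaning that $G_m$ depends only on the $x_j$ with $|j-m|\le b$. Place the $2b$ middle variables on a path and treat the two remaining halves recursively. No $V_m$ meets both halves, so this produces an elimination forest with $h\le2b(1+\log_2n)$.

More generally, join two variables if they lie in a common $V_m$. If this graph has treewidth $t$, there is an elimination forest with $h=O((t+1)\log n)$ [15]. For Hölder continuous $G$, one may take $r$ to be a constant times a power of $\epsilon$.

Thus, for bounded treewidth and fixed Hölder data, Theorem 1 uses $n\log^{O(1)}(n/\epsilon)$ evaluations. The systems $G_m(x)=x_m-c_m$ with unknown $c$ show that $n$ evaluations are necessary.

For comparison, consider the monotone system

$$G_1(x)=x_1-1,\qquad G_m(x)=x_m-x_{m-1}\quad(m\ge2),\qquad\mathcal D=\mathbb R^n .$$

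We apply the standard argument of [16]. Suppose a method starts at $0$ and stays in the span of the residual vectors it has computed, as the algorithm of [1] does. After $k<n$ vector evaluations, its points have $x_{k+1}=0$, so $G_1+\dots+G_{k+1}=-1$. For $\epsilon<1/n$, such a method needs at least $n^2$ component evaluations, against $n\log^{O(1)}(n/\epsilon)$ for Algorithm 1.

### 4.2. Number of operations

Theorem 1 does not count the work in Step 1. We now count everything. An operation is a real arithmetic operation, a comparison, a power, a logarithm, or the evaluation of one component of $G$.

**Lemma 7.** *Under the hypotheses of Theorem 1, with $\mathcal D=\mathbb R^n$, Algorithm 1 can be implemented in $(nL)^{O(1)}$ operations.*

*Proof.* The numbers of iterations and constraints are polynomial in $n$ and $L$, so only Step 1 needs attention. The convex set $\mathcal C_k$ has dimension at most $n(h+1)$ and diameter $O(\sqrt n)$. By Lemma 1, it contains a cube of side $\sigma/2$.

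The nonempty superlevel sets of $\Phi$ on $\mathcal C_k$ are compact, so a maximizer exists. Shrink the cube toward a maximizer by the factor $(k+1)^{-2}/(4nh)$. All states in the resulting cube are feasible and meet the accuracy required in Step 1.

The constraints and the objective have explicit subgradients. The ellipsoid method [16] therefore finds a state of that accuracy in polynomially many operations. □

Dividing the chain into many pieces at once confines this polynomial cost to small subproblems.

**Theorem 2.** *Let $n\ge2$, and let $G$ be monotone and $C$-Lipschitz on $\mathbb R^n$ with bandwidth $b$. Let $\mathcal D$ be a product of closed intervals, and suppose that (1.1) has a solution within distance $R$ of $x_0$. Given $b,C,R,x_0$ and $\epsilon\in(0,\frac12]$, put $\Gamma=b\log_2(n/\epsilon)$. A deterministic algorithm finds $x\in\mathcal D$ with $\|G(x)\|\le\epsilon CR$ in*

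$$n\,\Gamma^{O(1)}\exp\Big(O\big(\sqrt{\log n\,\log\Gamma}\big)\Big)$$

*operations. For fixed $b$ and $\epsilon\ge n^{-O(1)}$, this is $n^{1+o(1)}$.*

*Proof.* Normalize so that $x_0=0$ and $C=R=1$, and let $x_*$ be a solution with $\|x_*\|\le1$.

*(i) Regularization.* Let $\mathcal P$ be the projection onto $\mathcal D$. Put $\mu=\epsilon^2/16$ and

$$H(x)=G(x)+x-\mathcal Px+\mu x .$$

This operator is $\mu$-strongly monotone and $3$-Lipschitz, and it has bandwidth $b$. Pairing the equation $H(x_\mu)=0$ with $x_\mu-x_*$ gives

$$\|x_\mu-\mathcal Px_\mu\|^2\le\mu\langle x_\mu,x_*-x_\mu\rangle .$$

Hence $\|x_\mu\|\le1$ and $\|x_\mu-\mathcal Px_\mu\|\le\sqrt\mu$, and so $\|G(x_\mu)\|\le\sqrt\mu+\mu$. If $\|x-x_\mu\|\le\mu$, then $\|G(\mathcal Px)\|\le4\sqrt\mu=\epsilon$. It suffices to find such an $x$.

*(ii) Subproblems.* Group the variables into consecutive blocks of size at most $b$, all but the last of size $b$. Then $H$ is block tridiagonal. A subproblem consists of the equations of $\nu$ consecutive blocks, with the neighboring blocks fixed. We are given a starting point within distance $\varrho$ of its solution, and we seek a point within distance $\tau$.

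Let $\beta=\lceil\exp\sqrt{\log n\log\Gamma}\rceil$. If $\nu\le\beta$, call every block a separator. Otherwise, choose $\beta$ separator blocks that divide the rest into pieces of at most $\nu/\beta$ blocks.

For separator values $z$, let $X(z)$ be their extension by the exact solutions on the pieces. Let $U(z)$ consist of the separator components of $H(X(z))$. Strong monotonicity shows that $X$ is $(4/\mu)$-Lipschitz. The other equations of the subproblem vanish at $X(z)$, so $U$ is $\mu$-strongly monotone and $(12/\mu)$-Lipschitz.

The operator $U$ is again block tridiagonal and has at most $\beta b$ variables. It thus has an elimination forest with $O(b\log\beta)$ levels. Each component of $U$ can be approximated by recursively solving the two adjacent pieces.

*(iii) Halving the error.* Suppose that $z$ is within distance $\varrho'$ of the zero of $U$. Apply Algorithm 1, without constraints, to $u\mapsto U(z+\varrho'u)/\varrho'$ with

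$$\text{tolerance }\ \epsilon'=\frac{\mu}{4\sqrt n},\qquad M=\frac{40\sqrt n}{\mu},\qquad r=\frac{\mu\epsilon'}{200}.$$

Compute each component with error at most $\eta/(8n)=(\mu/n)^{O(1)}$, where $\eta$ is the parameter of this run. Always start the recursive solves from the given starting point of the subproblem.

The computed values then define a map with the same sparsity pattern, and this map satisfies A2 and (3.1). Theorem 1 and Lemma 7 apply to it. The output has exact scaled residual at most $2\sqrt n\,\epsilon'=\mu/2$ in the Euclidean norm. Its distance to the zero of $U$, in the original variables, is therefore at most $\varrho'/2$.

Repeat until $\varrho'\le\mu\tau/8$. Then solve all pieces to accuracy $\tau/(2n)$. This solves the subproblem.

*(iv) Cost.* Every recursive call has initial distance at most $\varrho(n/\mu)^{O(1)}$ and required accuracy at least $\tau(\mu/n)^{O(1)}$. The recursion has depth $O(\log n)$, so $\log(\varrho/\tau)=\Gamma^{O(1)}$ throughout. For an absolute constant $c$, the cost $\mathcal W(\nu)$ of a subproblem therefore satisfies

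$$\mathcal W(\nu)\le\beta\,\Gamma^c\,\mathcal W(\nu/\beta)+(\beta\Gamma)^c+cb\nu,\qquad\mathcal W(\nu)\le(\beta\Gamma)^c\ \text{ for }\nu\le\beta .$$

Consequently $\mathcal W(n)\le n(\beta\Gamma)^{O(1)}\Gamma^{c\log n/\log\beta}$. The choice of $\beta$ gives the stated bound. □

## 5. Conclusions

Under the stated bounds, a continuous monotone system of bounded treewidth can be solved over any known closed convex set with a nearly linear number of component evaluations. The accuracy and the modulus of continuity enter only through logarithms. For Lipschitz systems of fixed bandwidth with box constraints, the total work at inverse polynomial relative accuracy is also almost linear, as it is for banded linear systems.

The results have three limitations. First, the algorithm chooses adaptively which equations to evaluate, and it may evaluate them outside $\mathcal D$. We do not claim that polylogarithmically many evaluations of the whole vector suffice. Second, the constants and exponents have not been optimized, and we report no experiments. Third, the bound gives no improvement on full two-dimensional grids, which arise in the image restoration model of [1] and have $h$ of order $\sqrt n$. Whether nearly linearly many evaluations suffice for every sparse monotone system remains open.
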